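# A unique attracting limit cycle in threshold-linear cycles with one inhibitory node

Claude

*Autonomous unpublished manuscript*

**Abstract** A directed cycle of threshold-linear nodes with an odd number of inhibitory connections can lose its stable fixed point when the connections are strong. Zang, Liu, Helson and Kumar located this instability, but left open whether the activity then becomes periodic, quasi-periodic or chaotic. Here we settle the question for cycles with one inhibitory node in their model, which has equal decay rates and no delays. For every length $n\ge3$ and all weights beyond the instability, one exponentially stable limit cycle attracts almost every initial state. The same holds for any odd number of inhibitory nodes if the fixed point has full support and either at most one inhibitory link is strong or the weights are close to the instability. Cycles with several strong inhibitory links far from the instability are not covered.

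## Introduction

Negative feedback loops are a standard explanation for rhythms in neural populations. However, an unstable fixed point does not by itself give a reproducible rhythm. The activity could be irregular, or its amplitude and frequency could depend on the initial state.

Zang et al. (2023) studied this problem in threshold-linear networks (TLNs) on a single cycle. For an odd number of inhibitory nodes, and under a condition on the inputs, their Theorem 2 shows that the fixed point is unstable when the geometric mean of the weights exceeds $1/\cos(\pi/n)$. Below this value the fixed point is now known to be globally stable. This follows from the secant criterion of Arcak and Sontag (2006), and Retnaraj et al. (2026) give a general version for firing-rate networks.

Less is known above this value. Smooth cyclic feedback systems have periodic orbits (Hastings et al., 1977) and obey a Poincaré–Bendixson theorem (Mallet-Paret and Smith, 1990). Later work describes their typical trajectories (Sanchez, 2009; Feng et al., 2017; Wang et al., 2022; Katz et al., 2025). These results use smoothness and strict monotonicity, which a TLN lacks, and they do not count the limit cycles. Uniqueness is known for loops with step nonlinearities (Glass and Pasternack, 1978; Farcot and Gouzé, 2009) and for certain scalar delay equations (Cao, 1996; Garab, 2013). Bel et al. (2021) analysed periodic solutions of competitive TLNs. We know of no uniqueness theorem for threshold-linear cycles of arbitrary length and gain.

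Here we prove such a theorem when only one node of the cycle is switched off along periodic orbits. This includes every cycle of length at least three with one inhibitory node in the setting of Zang et al. We also prove uniqueness near the instability for every odd cycle whose fixed point has full support.

## Results

### Threshold-linear cycles

We consider $n\ge3$ nodes with dynamics
$$\dot x_i=-x_i+[\epsilon_{i-1}w_{i-1}x_{i-1}+b_i]_+,\qquad i=1,\dots,n.\tag{1}$$
Node $0$ is node $n$, and $w_i>0$. We set $\epsilon_i=-1$ if node $i$ is inhibitory and $\epsilon_i=1$ otherwise. A node is *inhibited* or *excited* according to the sign of its incoming connection.

Throughout, the number of inhibitory nodes is odd. The composition of the input–output maps around the cycle is then nonincreasing, so there is exactly one fixed point. It has *full support* if all its coordinates are positive. We write
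$$w=(w_1\cdots w_n)^{1/n},\qquad w_c=1/\cos(\pi/n).$$

We call the inputs *standard* if $b_i=0$ at excited nodes and $b_i>0$ at inhibited nodes, as in Zang et al. (2023). Let $i$ and $j$ be consecutive inhibited nodes along the cycle. The inhibitory link into $j$ is *strong* if $b_iw_i\cdots w_{j-1}>b_j$.

### Analytical results

A periodic orbit is an *almost global limit cycle* if it is exponentially orbitally stable and its basin is an open subset of $\mathbb R^n$ whose complement has Lebesgue measure zero. No other periodic orbit can then be asymptotically stable.

**Theorem 1.** *Assume that the fixed point of eq. 1 has full support and that $w>w_c$. Assume also one of the following:*

- *(a) there is one inhibitory node, and $b_i\ge0$ at every excited node;*
- *(b) the inputs are standard, and at most one inhibitory link is strong.*

*Then eq. 1 has an almost global limit cycle.*

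**Theorem 2.** *For each $n\ge3$ there is $\varepsilon_n>0$ with the following property. For any odd number of inhibitory nodes and any inputs, if the fixed point has full support and $w_c<w<w_c+\varepsilon_n$, then eq. 1 has an almost global limit cycle.*

**Corollary.** *Consider a cycle with $n\ge3$ nodes, one inhibitory node and standard inputs.*

- *If $w<w_c$, the fixed point is globally asymptotically stable.*
- *If $w=w_c$, every solution converges to the fixed point or to one of a continuum of sinusoidal orbits.*
- *If $w>w_c$, there is an almost global limit cycle.*

*Remark* 1. The first item of the corollary is known, and the second uses the same Lyapunov function. The third is the new statement. In that regime Zang et al. prove instability and boundedness.

*Remark* 2. Theorem 2 of Zang et al. requires all inhibitory links to be strong or all to be weak. With three or more inhibitory nodes, case (b) lies in the gap between these conditions.

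*Remark* 3. Unstable periodic orbits may exist in the exceptional null set. The constant $\varepsilon_n$ comes from a compactness argument and is not explicit.

### Intuition behind the proofs

Call a solution *slow* if only one front between rising and falling nodes travels around the cycle. Almost every solution eventually becomes slow, and the slow states form a connected set. It is therefore enough to show that every slow periodic orbit is attracting.

Stability of such an orbit depends on one Floquet multiplier $\mu$. We test it against a rescaled copy of the orbit, an idea familiar from delay equations (Cao, 1996). Suppose that only one node switches off and that $\mu\ge1$. While that node is off, the network is a chain of identical filters, which acts by Poisson averaging. This gives an upper bound on the depth of the next trough. The time-reversed velocity solves the adjoint equation, and this forces the trough to come late. A late trough must be deep, and the two bounds are incompatible.

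## Discussion

With one inhibitory node and standard inputs, the network parameters determine the amplitude, period and waveform of the rhythm for almost every initial state once $w>w_c$. The EEI motif has this property when the product of its weights exceeds $8$. For a four-node loop with one inhibitory connection, such as the isolated STN–GPi–thalamus–cortex loop, the bound is $4$.

Our proof of Theorem 1 uses equal decay rates and the absence of delays. It also needs all nodes but one to stay linear. For a ring with several strong inhibitory links, such as the III motif, we obtain uniqueness only near $w_c$.

## Methods

### Normal form

Assume that the fixed point has full support. Translating it to $0$ and multiplying the coordinates by suitable nonzero constants turns eq. 1 into
$$\dot y_j=F_j(y)=-y_j+w\,g_j(y_{j-1}),\qquad y_0=-y_n.\tag{2}$$
Here $g_j(s)$ is $\max(s,-\theta_j)$ or $\min(s,\theta_j)$, with $\theta_j>0$. Node $j$ is *off* when $g_j(y_{j-1})\ne y_{j-1}$.

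When no node is off, $\dot y=Ay$ with $A$ normal. The rightmost eigenvalues of $A$ are $-1+we^{\pm i\pi/n}$. Their plane $E$ is spanned by $(\cos(j\pi/n))_j$ and $(\sin(j\pi/n))_j$.

A one-sided bound on $g_j$ passes from node to node and returns with the opposite sign. Hence bounded sets have bounded forward orbits. For $w\ge1$, the same argument shows that periodic orbits satisfy
$$|y_i|\le w^{2n}\min_j\theta_j.\tag{3}$$

### Sign changes

Let $C$ be the set of vectors with at most one sign change after zeros are deleted. Its interior consists of the vectors with at most one sign change however their zeros are signed. A solution of eq. 2 is *slow* if $\dot y(t)\in C\setminus\{0\}$ for some $t$.

A plane is *nonnegative* (*positive*) if it has a basis $p,q$ whose minors $p_iq_j-p_jq_i$, $i<j$, are all nonnegative (positive). The plane $E$ is positive. We use the following classical facts (Karlin, 1968).

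- $C$ is the union of the nonnegative planes.
- The nonzero vectors of a positive plane lie in $\operatorname{int}C$.
- A positive plane contains vectors of every strict sign pattern with at most one change. Hence its orthogonal complement meets $C$ only at $0$, and $C\setminus\{0\}$ is connected.
- Convolution with a Poisson distribution does not increase the number of sign changes of a sequence.

## Appendix 1

### Background on the critical gain

**Lemma 1.** *Let $V(y)=\sum_j\int_0^{y_{j-1}}g_j(s)\,ds$. If $w<w_c$, then $\dot V<0$ for $y\neq0$. If $w=w_c$, then $\dot V\le0$, and a solution along which $V$ is constant on a time interval is a sinusoid*
$$y_j=a\cos(\omega t-j\pi/n+\alpha),\qquad \omega=\tan(\pi/n),\tag{4}$$
*along which no node is off.*

*Proof.* This is the Lyapunov function of Arcak and Sontag (2006). It is proper and positive definite. Put $z_{j-1}=g_j(y_{j-1})$ and $z_n=-z_0$. Then
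$$\dot V=-\sum_{j=1}^n z_jy_j+w\sum_{j=1}^n z_jz_{j-1}\le-(1-w/w_c)|z|^2,$$
with equality only if $y=z\in E$. At $w=w_c$, the linear solutions in $E$ are those of eq. 4. If $V$ is constant on an interval, the solution has this form there. If the interval is unbounded, it has this form for all time. □

We use the last statement of Lemma 1 only on unbounded intervals. From now on, $w>w_c$.

### Reduction to one Floquet multiplier

The next three lemmas adapt the theory of rank-two cones (Mallet-Paret and Smith, 1990; Sanchez, 2009; Weiss and Margaliot, 2021; Wang et al., 2022). We give proofs because the $g_j$ are neither smooth nor strictly monotone.

The difference of two solutions of eq. 2 satisfies
$$\dot v_j=-v_j+c_j(t)v_{j-1},\qquad v_0=-v_n,\qquad0\le c_j\le w.\tag{5}$$
So does $\dot y$, with $c_j=0$ when node $j$ is off and $c_j=w$ otherwise. We call this case the variational equation. Let $\Phi(t,s)$ be the transition matrix of eq. 5.

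**Lemma 2.** *The following hold uniformly for solutions in a bounded forward invariant set.*

1. *$\Phi(t,s)C\subset C$ for $t\ge s$. There are $L>0$ and a closed cone $C_0\subset\operatorname{int}C\cup\{0\}$ such that $\Phi(t+L,t)$ has positive $2\times2$ minors and maps $C$ into $C_0$.*
2. *There are $c,\alpha>0$ such that, if $t\ge L$ and $\Phi(t,0)v\notin C$, then $\Phi(t,0)$ multiplies areas in $E$ by at least $ce^{2\alpha t}|\Phi(t,0)v|^2/|v|^2$.*

*Proof.* Say $g_j=\max(\cdot,-\theta_j)$. If $y_{j-1}\le-\theta_j/2$ for long enough, then $y_j,y_{j+1},\dots$ become negative in turn, each by a fixed margin. After one circuit $y_{j-1}$ is positive, which is a contradiction. Speeds are bounded, so $y_{j-1}\ge-3\theta_j/4$ for a fixed positive time in every window of some fixed length. Thus $\int c_j$ over each such window is bounded below.

The minors of two solutions of eq. 5 satisfy
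$$\dot\zeta_{ij}=-2\zeta_{ij}+c_i\zeta_{i-1,j}+c_j\zeta_{i,j-1}\quad(i<j),\qquad \zeta_{ii}=0,\quad\zeta_{0j}=\zeta_{jn}.$$
This system is cooperative and its graph is strongly connected. Following one edge per window gives an $L$ for which all $2\times2$ minors of $\Phi(t+L,t)$ lie between two positive constants. Such matrices send nonnegative planes to positive planes. Item 1 follows by compactness.

Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $\Phi(t,0)$. Matrices with entries between two positive constants uniformly contract Hilbert's projective metric (Birkhoff, 1957). Applied to the matrices of minors, this gives $\sigma_3/\sigma_2=O(e^{-\alpha t})$.

All $2\times2$ minors of $\Phi(t,0)$ are comparable. So areas in $E$ are multiplied by at least a constant times $\sigma_1\sigma_2$, and the plane of the first two left singular vectors is uniformly positive. A vector outside $C$ makes an angle with that plane which is bounded below. Hence $|\Phi(t,0)v|=O(\sigma_3|v|)$, and item 2 follows. □

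**Lemma 3.** *Almost every solution is slow. The $\omega$-limit set of a slow solution contains a slow periodic orbit. On a slow periodic orbit, some node is off at some time, all zeros of each $\dot y_j$ are simple, and $y_n$ has one maximum and one minimum per period.*

*Proof.* Let $\varphi^t$ be the flow and $\Pi v=(v_{n-1},v_n)$. On $C_0$ we have $|v|=O(|\Pi v|)$.

The flow preserves null sets. By Fubini's theorem, almost every solution therefore spends zero time on the threshold hyperplanes. At such initial states, dominated convergence in eq. 5 shows that $\varphi^t$ is differentiable, with derivative given by the variational equation.

Let $U$ be a disc parallel to $E$. By Lemma 2, the sets $\varphi^k(U)$, $k\ge L$, are uniformly Lipschitz graphs over bounded planar sets. Their areas are therefore bounded. If $J_k$ is the area Jacobian, it follows that $\sum_ke^{-\alpha k}J_k<\infty$ almost everywhere on $U$.

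By Lemma 2 and Fubini's theorem, almost every solution that is not slow has $\dot y(k)\to0$, and so $y(t)\to0$. Such solutions eventually lie in the stable subspace of $A$. Their initial states form a null set.

On $C$, the norm of a vector is comparable to that of its projection on $E$. While no node is off, this projection of $\dot y$ grows exponentially. So a slow periodic orbit must have an off node. Near $0$, $|\dot y|$ and $|y|$ are comparable, so a slow solution cannot accumulate at $0$.

Let $\Omega$ be the closure of an orbit in the $\omega$-limit set of a slow solution. Then $F\in C_0\setminus\{0\}$ on $\Omega$. Suppose that $\varphi^h$ has no fixed point in $\Omega$ for $0<h<h_0$. Consider the set of $h\in(0,h_0)$ such that $\varphi^h(p)-p\in C$ for all $p\in\Omega$. It contains all small $h$ and is closed. It is also open, since by invariance and Lemma 2 these differences lie in $C_0\setminus\{0\}$. So it is all of $(0,h_0)$.

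If $\Omega$ had no periodic point, we could take $h_0=\infty$. Then $\Pi$ would be bi-Lipschitz on $\Omega$, and $\Pi\Omega$ would be a compact invariant set, free of equilibria and periodic orbits, of a planar Lipschitz vector field. This contradicts the Poincaré–Bendixson theorem.

On a slow periodic orbit, $y_j$ is a weighted average of its past inputs, so it never equals the clipped value of $wg_j$. Hence $c_j=w$ near a zero of $\dot y_j$. Also $\dot y_{j-1}\neq0$ there, because $\dot y\in\operatorname{int}C$. So the zero is simple.

Taking $h_0$ to be the minimal period shows that $\Pi y$ is a simple closed curve. At a regular value of $y_n$, its crossings of the line $y_n=\text{const}$ alternate in direction along the line. But $\dot y_n$ is nondecreasing in $y_{n-1}$ on that line, so there are at most two crossings. □

**Lemma 4.** *Let $y$ be a slow periodic solution of minimal period $T$. Its two largest Floquet multipliers in modulus are $1$ and some $\mu>0$, and the others have smaller modulus. If $\mu<1$, the orbit is exponentially orbitally stable.*

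*The corresponding solutions of the adjoint equation form a positive plane $E^*(t)$, which contains every $T$-periodic adjoint solution lying in $C$. Let $Z_{ij}=-Z_{ji}$ be the minors of a basis of these solutions, with $Z_{ij}>0$ for $i<j$. Then*
$$\psi_i=\sum_jZ_{ij}\dot y_j\tag{6}$$
*is an adjoint solution in $E^*$, and*
$$(1-\mu)\,\psi(t)\cdot y(t)=\int_{t-T}^t\psi\cdot r\,ds,\tag{7}$$
*where $r_j=wg_j(y_{j-1})$ when node $j$ is off and $r_j=0$ otherwise.*

*Proof.* Let $M$ be the monodromy matrix. By Lemma 2, its matrix of $2\times2$ minors is primitive. The Perron–Frobenius theorem gives a gap after the second eigenvalue of $M$, and shows that the first two have positive product. It also shows that the leading planes of $M$ and $M^\top$ are positive.

The complementary invariant subspace of each matrix is orthogonal to the leading plane of the other. So eigenvectors in $C$ lie in the leading planes. This applies to $\dot y$, which has multiplier $1$.

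The orbit meets the thresholds finitely often, by Lemma 3. The return map is therefore differentiable at its fixed point, and $\mu<1$ gives stability.

If $p,q$ is the adjoint basis, then $\psi=(q\cdot\dot y)p-(p\cdot\dot y)q$, with constant coefficients. Since $\psi\cdot\dot y=0$, we have $\psi(t-T)=\mu\psi(t)$. Finally, $y$ solves the variational equation with forcing $r$. So $\frac{d}{dt}(\psi\cdot y)=\psi\cdot r$, which gives eq. 7. □

### Orbits on which one node switches off

**Proposition 1.** *If only node $1$ is ever off along a slow periodic orbit, then $\mu<1$.*

Replacing $y$ by $-y$ if needed, assume $g_1=\max(\cdot,-\theta_1)$. Put $K=w^n>1$ and $x^*=K/(1+K)$. In this subsection, $x_j$ denotes the rescaled coordinate $x^*(1+w^{-j}y_j/\theta_1)$. Then
$$\dot x_j=x_{j-1}-x_j\quad(1\le j\le n),\qquad x_0=K[1-x_n]_+.\tag{8}$$
Positive rescaling preserves Lemma 4, with $y_j$ replaced by $x_j-x^*$ and $r_1=-x^*$ when node $1$ is off.

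All of $x_1,\dots,x_n$ are positive, and $x_n$ crosses the level $1$. Choose the time origin so that, within $[0,T]$, $x_n>1$ exactly on $(0,\ell)$. Let $m\in(0,1)$ be the minimum of $x_n$, attained at $\ell+\tau\in(\ell,T)$. Define
$$s_1=\dot x_n(0),\qquad h_j=-\dot x_j(\ell),\qquad s_2=h_n,\qquad R=\frac{s_2}{s_1},\qquad d=\frac{1-m}{s_2}.$$
We have $s_1,s_2>0$ and $h_1=x_1(\ell)>0$. Since $\dot x\in\operatorname{int}C$, all $h_j$ are positive.

**Lemma 5.** *Each curve $P_j=(x_j,\dot x_j)$, $j\ge1$, is convex. For $\kappa$ in the range of $x_n$,*
$$(x_{j-1}-\kappa)\dot x_j\ge(x_j-\kappa)\dot x_{j-1}\quad(1\le j\le n),\tag{9}$$
$$\dot x_j^2\ge\dot x_{j-1}\dot x_{j+1}\quad(1\le j<n).\tag{10}$$
*Either one-sided value of $\dot x_0$ may be used. The range contains $x^*$, and eq. 9 is strict for $\kappa=x^*$, $j=n$.*

*Proof.* We use the link between convex curves and variation diminishing (Mairhuber et al., 1959). For an affine function $\Lambda$ on the plane, put $u_j=\Lambda(P_j)$. Let $\mathcal Z$ count sign changes per period. Since $\frac d{dt}(e^tu_j)=e^tu_{j-1}$, Rolle's theorem gives $\mathcal Z(u_j)\le\mathcal Z(u_{j-1})$.

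Let $H$ be the homothety with ratio $-K$ and centre $P^*=(x^*,0)$. Outside $[0,\ell]$ we have $P_0=HP_n$. On $(0,\ell)$ we have $P_0=(0,0)$, which lies between $HP_n(0)$ and $HP_n(\ell)$. Therefore
$$\mathcal Z(\Lambda P_n)\le\mathcal Z(\Lambda P_j)\le\mathcal Z(\Lambda HP_n)\qquad(0\le j\le n).\tag{11}$$

Suppose first that $\Lambda$ vanishes on a nonhorizontal line through $P^*$. Then $\Lambda H=-K\Lambda$, so equality holds in eq. 11.

The $u_j$ are piecewise analytic, and none vanishes on an interval. Indeed, $u_0$ would then vanish there too. This is false on $(0,\ell)$. Elsewhere $u_0=-Ku_n$, so all $u_j$ would vanish, and the velocity would be a real eigenvector of the linear system lying in $C$. That is impossible, because $E$ contains no real eigenvector.

If $u_n$ had $k$ distinct zeros, one of them multiple, then $u_{n-1}$ would have at least $k+1$ zeros. Then $u_{n-2}$ would have at least $k+1$ sign changes, contradicting equality in eq. 11. So all zeros of $u_n$ are simple.

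For the horizontal line there are exactly two zeros, both simple. Rotating the line shows that every line through $P^*$ is crossed exactly twice, transversally. The same then holds for nearby lines.

For arbitrary nonconstant $\Lambda$, the zero line of $\Lambda H^k$ tends to a line through $P^*$. Iterating eq. 11 gives $\mathcal Z(\Lambda P_j)\le2$. So each $P_j$ traverses the boundary of a convex set. It does so clockwise, since it moves right in the upper half-plane.

Since $P_{j+1}(t)=\int_0^\infty e^{-s}P_j(t-s)\,ds$, these sets decrease with $j$. Hence $(\kappa,0)$ and $P_{j+1}(t)$ lie on or to the right of the tangent at $P_j(t)$. Substituting $\ddot x_j=\dot x_{j-1}-\dot x_j$ gives eqs. 9 and 10. Strictness follows from the transversality above. □

Let $N$ be a Poisson variable with mean $\ell$, and put
$$p_i=\mathbb P(N=i),\qquad Q_i=\mathbb P(N>i),\qquad\lambda_i=p_i/Q_i,$$
$$S=Q_{n-1},\qquad\lambda=\lambda_{n-1},\qquad\xi=\mathbb E[N-n\mid N\ge n].$$
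Then $n+\xi=\ell(1+\lambda)$.

For $0\le i<n$, put $X_i=x_{n-i}(0)$ and $a_i=-\dot x_{n-i}(0)$. We have $a_0=-s_1<0<a_{n-1}$. Let $q$ be the first index with $a_q>0$. Then $a_i>0$ for $i\ge q$ and $a_i<0$ for $i<q-1$. Solving eq. 8 on $[0,\ell]$ gives
$$x_{n-k}(\ell)=\sum_{i<n-k}p_iX_{i+k},\qquad h_{n-k}=\sum_{i<n-k}p_ia_{i+k},\qquad\sum_{i<n}a_iQ_i=0.\tag{12}$$
The last identity says that $x_n(0)=x_n(\ell)$.

**Lemma 6.** *If $\mu\ge1$, then $h_{n-1}\ge(1+\lambda)s_2$ and $\tau>T-\ell-\tau$.*

*Proof.* By eq. 9, $(x_j(\ell)-x^*)/h_j$ is nondecreasing in $j$ and not constant. So the factor $\psi\cdot y$ in eq. 7 is positive at $t=\ell$. With $\rho_j=h_j/Q_{j-1}$, we obtain
$$0\le\int_0^\ell\psi_1\,dt=\sum_j\psi_j(\ell)Q_{j-1}=-\sum_{i<j}Z_{ij}(\ell)Q_{i-1}Q_{j-1}(\rho_j-\rho_i).\tag{13}$$

Suppose that $\rho_{n-1}<\rho_n$. By eq. 13, $\rho$ is not nondecreasing. So there are $i<j<n$ and $\kappa>0$ with $\rho_j<\kappa<\min(\rho_i,\rho_n)$. The sequence
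$$\dots,-\kappa,-\kappa,a_{n-1},\dots,a_0$$
has two sign changes. Its Poisson convolution is
$$\dots,-\kappa,-\kappa,h_1-\kappa Q_0,\dots,h_n-\kappa Q_{n-1},$$
which has at least three. This is impossible. So $\rho_{n-1}\ge\rho_n$, which is the first claim.

The off times are symmetric under $t\mapsto\ell-t$. Hence $\phi_j(t)=-\dot x_{n+1-j}(\ell-t)$ solves the adjoint equation
$$-\dot\phi_j=\phi_{j+1}-\phi_j,\qquad\phi_{n+1}=-K\mathbf 1_{\{x_n<1\}}\phi_1.$$
By Lemma 4, $\phi\in E^*$. Also $\int_0^\ell\phi_1\,dt=0$ and $\phi_1(\ell)<0$. The second claim is equivalent to $\phi_1(\ell+\tau)>0$. Suppose that it fails, so that $\phi_1<0$ on $[\ell,\ell+\tau)$.

At time $\ell+\tau$, the velocities $\dot x_1,\dots,\dot x_{n-1}$ are all positive. So eq. 6 gives $\psi_1(\ell)<0<\psi_1(\ell+\tau)$. Choose $c>0$ such that $\eta=\psi-c\phi$ has $\eta_1(\ell)=0$. Then $\eta\ne0$, so $\eta_2(\ell),\dots,\eta_n(\ell)$ have one strict sign.

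On $[0,\ell]$ the adjoint equation is cooperative in backward time, so $\eta_1$ has that sign on $[0,\ell)$. By eq. 13 the sign is positive. Thus
$$\dot\psi_1\phi_1-\psi_1\dot\phi_1=\psi_1\phi_2-\psi_2\phi_1$$
is positive at $\ell$. It is a minor of a basis of $E^*$, so it is always positive. Hence $\psi_1/\phi_1$ increases from $c$ on $[\ell,\ell+\tau)$, and $\psi_1<0$ there. This contradicts $\psi_1(\ell+\tau)>0$. □

**Lemma 7.** *If $h_{n-1}\ge(1+\lambda)s_2$, then $\ddot x_n(0)\ge0$ and*
$$(1+\xi)^2<n-1,\qquad\ell\lambda>2,\qquad d<\frac1{\lambda\xi}<\frac{3+\xi}2,\tag{14}$$
$$R\ge\max\big\{1.98,\ 1+0.8\,\xi+2\sqrt{1.6\,\xi}\big\}.\tag{15}$$

*Proof.* All sums run over $0\le i<n$. Put $f_i=\lambda_i(n+\xi-i)$ and $\Xi_i=Q_i(f_i-f_{n-1})$. We have $\sum Q_i=\ell-S\xi$ and $\sum p_i(n+\xi-i)=\ell\lambda$. With eq. 12, this gives
$$\sum a_i\Xi_i=\ell\big((1+\lambda)s_2-h_{n-1}\big)\le0,\qquad\sum\Xi_i=-\lambda\xi\big(\ell-(1+\xi)S\big)<0.\tag{16}$$
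The last inequality holds because $(1+\xi)S=\mathbb E(N-n+1)_+<\ell$.

**1. Sign patterns.** The sequence
$$1/\lambda_i=\sum_{k\ge1}\frac{\ell^k}{(i+1)\cdots(i+k)}$$
is decreasing and log-convex. So $\lambda_i$ increases and $f_i$ is strictly log-concave. Let $i_*$ be the first index with $f_i>f_{n-1}$, or $n-1$ if there is none. Then $\Xi_i\le0$ for $i<i_*$ and $\Xi_i\ge0$ for $i\ge i_*$. By eq. 16, $\Xi_0<0$.

If $q\le i_*$, put $\bar f=\min(f_q,f_{n-1})$. Every term of $\sum a_iQ_i(f_i-\bar f)$ is then nonnegative, and the first is positive. This sum equals $\sum a_i\Xi_i$, contradicting eq. 16. So $i_*<q\le n-1$, and in particular $f_{n-2}>f_{n-1}$.

By eq. 10, $-a_i$ is log-concave on the initial segment where it is positive. If $-a_{i_*}<s_1$, every term of $\sum(a_i-a_{i_*})\Xi_i$ is therefore nonnegative, and the first is positive. Since $a_{i_*}\le0$, this also contradicts eq. 16.

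So the last index $J$ with $-a_J\ge s_1$ satisfies $1\le i_*\le J\le n-2$. We have $a_i+s_1\le0$ exactly for $i\le J$. In particular, $\ddot x_n(0)=a_0-a_1\ge0$.

**2. Poisson estimates.** From $\lambda_{n-2}=(n-1)\lambda/(n+\xi)$ we get
$$\delta:=\frac{f_{n-2}-f_{n-1}}{\lambda-\lambda_{n-2}}=\frac{n-1}{1+\xi}-(1+\xi)>0.$$
This proves $(1+\xi)^2<n-1$.

Let $Y$ be $N-n$ conditioned on $N\ge n$. Computing the second factorial moment of $N$ gives
$$\operatorname{Var}Y=n+\xi-\ell\lambda(1+\xi)=\ell(1-\lambda\xi).$$
So $\lambda\xi\le1$. Since $\lambda_i$ increases, $\mathbb E[Y-k\mid Y\ge k]\le\xi$. Hence $\mathbb E\binom Y2=\sum_{k\ge1}\mathbb E(Y-k)_+\le\xi^2$, that is, $\operatorname{Var}Y\le\xi(1+\xi)$. The two expressions for the variance now give
$$\ell\lambda\ge2+\delta,\qquad\frac1{\lambda\xi}\le1+\frac{1+\xi}{\ell\lambda}<\frac{3+\xi}2.$$
Stirling's bound $p_{n-1}\le(2\pi(n-1))^{-1/2}$ also gives
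$$\frac{(1+\xi)S}{\ell}=\frac{(1+\xi)p_{n-1}}{\ell\lambda}<\frac15.$$

**3. The speed ratio.** Choose $\nu>0$ so that $\tilde f_i=\lambda_i+\nu f_i$ satisfies $\tilde f_J=\tilde f_{n-1}$. This is possible because $\lambda_J<\lambda$ and $f_J>f_{n-1}$. The sequence $\tilde f$ is log-concave. So $\tilde f_{n-2}\ge\tilde f_{n-1}$, which means $\nu\ge1/\delta$. Moreover, term by term,
$$\sum(a_i+s_1)Q_i(\tilde f_i-\tilde f_{n-1})\ge0.$$
Expanding this with eqs. 12 and 16, and then using step 2, we obtain
$$R\ge\lambda(\ell-S\xi)-(1-S)+\nu\lambda\xi\big(\ell-(1+\xi)S\big)\ge1+\delta+\tfrac45\xi\Big(1+\frac2\delta\Big).$$
Minimising over $\delta$ gives the second bound in eq. 15. Since $n\ge3$, we also have $\xi\ge(1-\delta)/3$. Hence
$$15R\ge11+11\delta+8/\delta\ge11+2\sqrt{88},$$
which gives the first.

**4. The depth.** Put $X_n=0$ and $a_n=Ks_1$. Eq. 9 at time $0^-$ with $\kappa=m$ reads
$$a_{i+1}(X_i-m)\ge a_i(X_{i+1}-m).$$
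For $i\le q$ we have $X_i\ge1$, so $a_i/(X_i-m)$ is nondecreasing there. For $i\ge q$, the ratio $(X_i-m)/a_i$ is nonincreasing, so it is at least $-m/(Ks_1)$.

Let $\beta=-a_{i_*}/(X_{i_*}-m)$. Since $K(1-m)=\max x_0\ge m$, we have
$$0<\beta\le s_1/(1-m)\le Ks_1/m.$$
It follows that $a_i+\beta(X_i-m)$ is nonpositive for $i\le i_*$ and nonnegative for $i\ge i_*$. Multiplying by $\Xi_i$, summing and using eq. 16 gives $\sum(X_i-m)\Xi_i\ge0$.

On the other hand, $\sum X_iQ_i=\int_0^\ell x_n\,dt>\ell$. Also $\sum X_ip_i(n+\xi-i)=\ell(\lambda+s_2)$ by eq. 12. So $\sum X_i\Xi_i<\ell(s_2-\lambda\xi)$. Since $-\sum\Xi_i<\ell\lambda\xi$, we conclude that $s_2>\lambda\xi(1-m)$. □

*Proof of Proposition 1.* Suppose that $\mu\ge1$, so that Lemmas 6 and 7 apply.

The curve $P_n$ is convex and $\ddot x_n(0)\ge0$. So $\dot x_n\le s_1$ whenever $x_n\le1$. Hence $1-m\le s_1(T-\ell-\tau)<s_1\tau$, that is,
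$$\tau>Rd.\tag{17}$$

**A lower bound for the depth.** Let $G_k(t)=t^{k-1}e^{-t}/(k-1)!$. For $0\le t\le\tau$,
$$-\dot x_n(\ell+t)=\sum_{k=1}^nh_{n+1-k}G_k(t)-I(t),\qquad I(t)=\int_0^tG_n(t-s)\,\dot x_0(\ell+s)\,ds.$$
Here $\dot x_0\ge0$, so $I/G_n$ is nondecreasing. The left side vanishes at $t=\tau$. Using $I(t)\le I(\tau)G_n(t)/G_n(\tau)$ and integrating, we obtain
$$d\ge\sum_{k=1}^n\frac{h_{n+1-k}}{s_2}\,d_k,\qquad d_k=\int_0^\tau G_k(t)\big(1-(t/\tau)^{n-k}\big)\,dt\ge0.\tag{18}$$
For $k\le n-2$ we have
$$d_k\ge1-k(k+1)/\tau^2.\tag{19}$$

For $0\le\gamma\le1+\lambda$, the first two terms of eq. 18 give $d\ge D_\gamma(\tau)$, where
$$\begin{aligned}D_\gamma(t)&=\int_0^te^{-s}\Big[1-\frac{s^2}{t^2}+\gamma s\Big(1-\frac st\Big)\Big]ds\\&=1+\gamma-\frac{2\gamma}t-\frac2{t^2}+e^{-t}\Big(\gamma+\frac{2+2\gamma}t+\frac2{t^2}\Big).\end{aligned}$$
This function is increasing. We claim that
$$R\ge R_0>\tfrac32\quad\text{and}\quad D_\gamma(R_0d_0)\ge d_0>0\quad\Longrightarrow\quad d>d_0.\tag{20}$$

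Indeed, $t^2e^t(D_\gamma(t)-t/R_0)=\sum_{k\ge3}B(k)t^k/k!$, where
$$B(k)=(1+\gamma)k(k-1)-2\gamma k-2-k(k-1)(k-2)/R_0.$$
This cubic has negative leading coefficient, and $B(0)<0<B(3)$. So it changes sign exactly once for $k\ge3$. By Descartes' rule, $D_\gamma(t)-t/R_0$ is positive up to a single zero and negative afterwards. By eq. 17 it is negative at $\tau$. So $\tau>R_0d_0$, which proves eq. 20.

We now contradict eq. 14 in three cases. Note that eq. 14 gives $\lambda>2/(\xi(3+\xi))$.

**When $\xi\le1/2$.** Here $\lambda>1$ and $R\ge1.98$. Since $D_2(1.98\cdot1.75)>1.79$, eq. 20 gives $d>1.75\ge(3+\xi)/2$. This is a contradiction.

**When $1/2<\xi\le1$.** Here $n\ge4$, $\lambda>1/2$ and $R>3.18$. Since $D_{3/2}(3.18\cdot1.9)>1.94$, we get $d>1.9$ and $\tau>6$. Eqs. 18 and 19 then give
$$d\ge\Big(1-\frac2{36}\Big)+\frac32\Big(1-\frac6{36}\Big)>2\ge\frac{3+\xi}2.$$
This is again a contradiction.

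**When $\xi>1$.** Here $n\ge6$ and $R>4.3$. Since $D_1(4.3\cdot1.6)>1.66$, we get $d>1.6$.

We first show that $s_2<1/(2d)$. By eq. 12, the numbers $X_ip_i$ form a probability distribution with mean $\ell(1-s_2)$. Its second factorial moment is
$$\ell^2x_{n-2}(\ell)\le\ell^2\big(1-(2+\lambda)s_2\big).$$
Its variance is nonnegative, so $1\ge(1+\ell\lambda)s_2+\ell s_2^2$. By eq. 14, $\ell\lambda>2$ and $\ell>2\xi d>2d(2d-3)$. These inequalities exclude $s_2\ge1/(2d)$.

The sequence $h_j$ is log-concave by eq. 10, and so are its partial sums $x_j(\ell)$. Thus $x_{n-k}(\ell)\le(1-s_2)^k$. With $z=1-1/(2d)$, this gives
$$\frac{h_n+\dots+h_{n+1-k}}{s_2}\ge1+z+\dots+z^{k-1}.$$

Now fix $k\le n-2$. Summation by parts in eq. 18, using the positive parts of the bounds in eq. 19, gives
$$d\ge\sum_{j=1}^kz^{j-1}\big(1-j(j+1)/\tau^2\big).$$
Both factors in the sum decrease with $j$. Chebyshev's sum inequality and eq. 17 therefore yield
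$$1\ge2(1-z^k)\Big(1-\frac{(k+1)(k+2)}{3R^2d^2}\Big).\tag{21}$$

If $d>2.5$, then $\xi>2$ and $R>6$. In that case $\lceil2d\rceil<\xi+4<\xi^2+2\xi<n-2$. So the following choices of $k$ are all allowed.

| Range of $d$ | $k$ | Lower bound for $2(1-z^k)$ | Lower bound for the last factor |
|---|---|---|---|
| $1.6<d\le2$ | $4$ | $1.36$ | $0.78$ |
| $2<d\le2.5$ | $4$ | $1.18$ | $0.86$ |
| $d>2.5$ | $\lceil2d\rceil$ | $1.26$ | $0.91$ |

In each row the product exceeds $1$, contradicting eq. 21. Hence $\mu<1$. □

### Orbits near the instability

**Proposition 2.** *There is $\varepsilon_n>0$, independent of the thresholds, such that $\mu<1$ for every slow periodic orbit of eq. 2 with $w_c<w<w_c+\varepsilon_n$.*

*Proof.* Otherwise there is a sequence of systems with $w\downarrow w_c$ and slow periodic orbits with $\mu\ge1$. Scale each so that $\max_t|y|=1$. By eq. 3 the thresholds are bounded below. Place the time origin at a maximum of $V$ on the orbit.

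Along a subsequence, each $g_j$ has a fixed type, the thresholds converge in $(0,\infty]$, and the solutions converge in $C^1$ on bounded intervals. The limit is a nonzero solution with $w=w_c$. Along it, $V$ is nonincreasing and maximal at $t=0$, so $V$ is constant for $t\le0$. By Lemma 1, whose proof allows infinite thresholds, the limit is a sinusoid as in eq. 4.

By Lemma 3, $y_n$ crosses $0$ upwards once per period. So the periods tend to $2\pi/\omega$. The sinusoid can touch the threshold of node $i$ only at an extremum of $y_{i-1}$. The variational coefficients therefore converge in $L^1$ to $w$. The Perron eigenvalue is simple, so after normalisation $Z$ and $\psi$ converge uniformly, and the limit has $Z_{ij}>0$ for $i<j$.

On the sinusoid,
$$y_i\dot y_j-y_j\dot y_i=a^2\omega\sin((j-i)\pi/n)>0\qquad(i<j).$$
So $\psi\cdot y>0$. At a maximum of $y_{i-1}$, the velocity $\dot y_j$ has the sign of $\sin((j-i+1)\pi/n)$. Eq. 6 then gives $\psi_i>0$. At a minimum it gives $\psi_i<0$.

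Far enough along the sequence, we therefore have $\psi\cdot y>0$, and $\psi_ir_i>0$ whenever node $i$ is off. Some node is off for a positive time. So eq. 7 gives $\mu<1$, a contradiction. □

### Proof of Theorems 1 and 2

*Proof.* On a periodic orbit of eq. 1, all activities are nonnegative. In case (a) of Theorem 1, no excited node can therefore be off.

In case (b), we also have $x_i\le b_i$ at each inhibited node $i$. If $j$ is the next inhibited node, its total input is at least $b_j-b_iw_i\cdots w_{j-1}$. So only the target of a strong link can be off.

In both cases we label the one node that can be off as node $1$ and apply Proposition 1. For Theorem 2 we apply Proposition 2. By Lemma 4, every slow periodic orbit is then exponentially orbitally stable. By Lemma 3, every slow solution converges to one of these orbits.

The equation $F(y)=v$ reduces to a fixed point problem for a continuous nonincreasing function of one variable. So $F$ is a continuous bijection of $\mathbb R^n$, and hence a homeomorphism. The set $F^{-1}(C\setminus\{0\})$ is therefore nonempty and connected.

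This set is covered by the basins of the slow periodic orbits. The basins are open and disjoint, and each meets the set. So there is exactly one slow periodic orbit. By Lemma 3, its basin has full measure. □

*Proof of the corollary.* Label the inhibited node as node $1$. The fixed point has first coordinate $b_1/(1+w^n)>0$, so it has full support. The first two items follow from Lemma 1 and LaSalle's invariance principle, since $V$ determines the amplitude in eq. 4. The third is Theorem 1(a). □

## References

Arcak M, Sontag ED (2006). Diagonal stability of a class of cyclic systems and its connection with the secant criterion. *Automatica* 42.

Bel A, Cobiaga R, Reartes W, Rotstein HG (2021). Periodic solutions in threshold-linear networks and their entrainment. *SIAM J. Appl. Dyn. Syst.* 20.

Birkhoff G (1957). Extensions of Jentzsch's theorem. *Trans. Amer. Math. Soc.* 85.

Cao Y (1996). Uniqueness of periodic solution for differential delay equations. *J. Differential Equations* 128.

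Farcot E, Gouzé JL (2009). Periodic solutions of piecewise affine gene network models with non uniform decay rates: the case of a negative feedback loop. *Acta Biotheor.* 57.

Feng L, Wang Y, Wu J (2017). Semiflows "monotone with respect to high-rank cones" on a Banach space. *SIAM J. Math. Anal.* 49.

Garab Á (2013). Unique periodic orbits of a delay differential equation with piecewise linear feedback function. *Discrete Contin. Dyn. Syst.* 33.

Glass L, Pasternack JS (1978). Stable oscillations in mathematical models of biological control systems. *J. Math. Biol.* 6.

Hastings S, Tyson J, Webster D (1977). Existence of periodic solutions for negative feedback cellular control systems. *J. Differential Equations* 25.

Karlin S (1968). *Total Positivity*. Stanford University Press.

Katz R, Giordano G, Margaliot M (2025). Instability of equilibrium and convergence to periodic orbits in strongly 2-cooperative systems. arXiv:2503.09155.

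Mairhuber JC, Schoenberg IJ, Williamson RE (1959). On variation diminishing transformations on the circle. *Rend. Circ. Mat. Palermo* 8.

Mallet-Paret J, Smith HL (1990). The Poincaré–Bendixson theorem for monotone cyclic feedback systems. *J. Dynam. Differential Equations* 2.

Retnaraj W, Betteti S, Bullo F, Cortés J (2026). Global stability certificates for asymmetric firing-rate networks. arXiv:2612.15707.

Sanchez LA (2009). Cones of rank 2 and the Poincaré–Bendixson property for a new class of monotone systems. *J. Differential Equations* 246.

Wang Y, Yao J, Zhang Y (2022). Prevalent behavior and almost sure Poincaré–Bendixson theorem for smooth flows with invariant k-cones. arXiv:2202.13128.

Weiss E, Margaliot M (2021). A generalization of linear positive systems with applications to nonlinear systems: invariant sets and the Poincaré–Bendixson property. *Automatica* 123.

Zang J, Liu S, Helson P, Kumar A (2023). Structural constraints on the emergence of oscillations in multi-population neural networks. arXiv preprint, February 2023.
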